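# Cooperative Online Learning in MDPs with Adversarial Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

When an adversary changes the transitions of a Markov decision process (MDP) between episodes, a single agent with bandit feedback needs exponentially many episodes to compete with the best Markov policy. We show that polynomially many cooperating agents remove this barrier, and we determine how regret depends on the size of the team.

Consider $m$ agents, $K$ episodes, $S$ states, $A$ actions and horizon $H$. With *fresh* randomness, where the agents' transitions are sampled independently, the minimax individual regret is
$$\widetilde\Theta\Big(\min\Big\{HK,\ \sqrt{H^3SK}+\frac{H^2SAK}{m}\Big\}\Big)$$
for every $m$ and every $K$ up to exponential size. With *non-fresh* randomness, where the agents share one realization, a fixed team can do much better. For every $C\ge1$, about $(HSA)^C$ agents that communicate during the episode achieve regret $\mathrm{poly}(H,S,A)\,K^{C/(2C-1)}$, and this exponent is optimal. If either the shared realization or the communication during the episode is removed, the optimal exponent is $1$ for every team of polynomial size.

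## 1 Introduction

Cooperation in reinforcement learning (RL) is usually studied as a way to collect data faster. Lancewicki, Rosenberg and Mansour (2022) analyzed teams of $m$ agents in an MDP with fixed transitions and stochastic or adversarial costs. In their setting cooperation saves at most a factor of about $\sqrt m$ in regret, and it saves less when the agents share the environment's randomness.

They motivate shared randomness by conditions such as weather and traffic. These conditions affect the dynamics, and they need not follow a stationary distribution. Adversarial transitions, however, are a basic obstacle in online RL: a single agent suffers regret $\Omega(\min\{K,\sqrt{2^HK}\})$ (Tian et al., 2021). If cooperation saved only a factor of $\sqrt m$, an exponentially large team would be needed.

We prove that the saving is exponential. Agents in the same episode face the same MDP, so pieces of their trajectories can be joined to evaluate policies that none of them played.

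**Table 1.** Individual regret with adversarial transitions and costs, ignoring logarithmic factors. Here $D=HSA$, $C\ge1$, and $\alpha>0$ is any constant. Silent teams communicate between episodes, and talking teams after every step. The last column is the optimal exponent of $K$ for $m=\lceil2D^C\rceil$. The theorems give the parameter ranges of the lower bounds.

| Randomness | Team | Regret | Lower bound | Exponent |
|---|---|---|---|---|
| fresh | silent or talking | $\sqrt{H^3SK}+\frac{H^2SAK}{m}$ | $\sqrt{H^3SK}+\frac{H^2SAK}{m}$ | $1$ |
| non-fresh | silent | $\sqrt{H^3SK}+\frac{H^2SAK}{m}$ | $K^{1-\alpha}/m$ | $1$ |
| non-fresh | talking | $\min_r\big\{\sqrt{D^{r-1}H^3SK}+HK(\frac{2D}{m})^r\big\}$ | $K^{\frac{C}{2C-1}-\alpha}$ | $\frac{C}{2C-1}$ |

We make four contributions, summarized in Table 1. First, we give an algorithm whose average regret is $\epsilon$ with $\widetilde O(H^2SA/\epsilon)$ agents and $\widetilde O(H^3S/\epsilon^2)$ episodes, under either type of randomness. Second, we prove that its regret is optimal under fresh randomness in all five parameters, up to logarithms. Third, for non-fresh randomness we give an algorithm whose team size does not depend on the accuracy. For example, $2(HSA)^2$ talking agents achieve regret of order $K^{2/3}$ for all $K$. Finally, we prove that its trade-off between team size and exponent is exact, and that silent teams cannot attain it.

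Shared randomness, which is a handicap under fixed transitions, is therefore an advantage under adversarial ones.

### 1.1 Related Work

**Cooperative learning.** Cooperation in adversarial bandits was studied by Cesa-Bianchi et al. (2016) and Bar-On and Mansour (2019). We take the two randomness models and the individual regret criterion for MDPs from Lancewicki et al. (2022). Barnea et al. (2026) study cooperative reward-free exploration. Both papers assume fixed transitions. We know of no earlier result on cooperation under adversarial transitions.

**Adversarial transitions.** For a single agent and fixed transitions, the minimax regret was recently settled (Li and Tsuchiya, 2026; Zhang, 2026). For adversarial transitions, Abbasi-Yadkori et al. (2013) obtain polynomial regret when the whole MDP is revealed after each episode, and show that even this case is computationally hard. With bandit feedback the regret is exponential in $H$ (Tian et al., 2021; Liu et al., 2022; Wang et al., 2026). Positive results restrict the adversary to a corruption budget (Jin et al., 2023) or to a few steps of the episode (Schlisselberg et al., 2026). We place no restriction on the sequence of MDPs.

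**Techniques.** Exponential weights over optimistically evaluated policies was used by Liu et al. (2022) in Markov games where the opponent reveals its policy. Evaluating many policies on one sample from a simulator goes back to Kearns et al. (1999) and Ng and Jordan (2000). Fonteneau et al. (2010) join observed transitions into artificial trajectories. Our bias bound is a missing-mass argument, as in imitation learning (Rajaraman et al., 2020). Our second algorithm combines importance weighting for side observations (Mannor and Shamir, 2011) with a release of agents reminiscent of particle splitting (Aldous and Vazirani, 1994). Our lower bounds build on the parity constructions of Abbasi-Yadkori et al. (2013) and Tian et al. (2021).

## 2 Preliminaries

The state space $\mathcal S$ has size $S$, and the action space $\mathcal A$ has size $A\ge2$. Each episode starts in $s_{\rm init}$ and lasts $H$ steps. An *edge* is a triple $e=(h,s,a)$, so there are $D=HSA$ edges. Before play begins, an adversary fixes a transition function $p^k(\cdot\mid e)$ and a cost function $c^k(e)\in[0,1]$ for each episode $k\in[K]$.

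**Multi-agent interaction.** All $m$ agents play episode $k$ simultaneously. An agent that takes edge $e$ pays and observes $c^k(e)$, then moves to a state with law $p^k(\cdot\mid e)$. Under *fresh* randomness these draws are independent across agents. Under *non-fresh* randomness one next state is drawn for each edge, independently, and it serves every agent that takes that edge. The models coincide when $p^k$ is deterministic.

**Communication.** A *silent* team assigns a Markov policy to each agent at the start of an episode and pools its observations at the end. This is the protocol of Lancewicki et al. (2022). A *talking* team pools its observations after every step and may use them to choose its next actions. Both may use shared random bits.

**Regret.** Let $V^k(\pi)$ be the expected total cost of policy $\pi$ in episode $k$, and let $e_h^{k,v}$ be the edge taken by agent $v$ at step $h$. The individual regret is
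$$R_K=\max_{v\in[m]}\mathbb E\Big[\sum_{k,h}c^k(e_h^{k,v})\Big]-\min_{\pi\in\Pi}\sum_kV^k(\pi).$$
Here $\Pi$ is the class of deterministic Markov policies, so $\ln|\Pi|=HS\ln A$. Values are multilinear in the action distributions, so stochastic Markov policies do not lower the minimum. Our upper bounds also hold for any subclass $\Pi$.

**Exponential weights.** Given estimates $\hat V^k:\Pi\to[0,\infty)$, let $P^k(\pi)\propto\exp(-\eta\sum_{j<k}\hat V^j(\pi))$. For every $\pi\in\Pi$,
$$\sum_k\big(\langle P^k,\hat V^k\rangle-\hat V^k(\pi)\big)\le\frac{\ln|\Pi|}{\eta}+\frac\eta2\sum_k\langle P^k,(\hat V^k)^2\rangle.\tag{1}$$
If all estimates are at most $H$, the last term can be replaced by $\eta KH^2/8$ (Cesa-Bianchi and Lugosi, 2006).

**Additional notation.** $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors in $H,S,A,K,m$. In a given model, the *optimal exponent* $\beta^\star(C)$ is the infimum of those $\beta$ for which $\lceil2D^C\rceil$ agents can guarantee $R_K\le\mathrm{poly}(D)K^\beta$ for all $H,S,A,K$.

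## 3 Fresh Randomness

A natural approach is to estimate each episode's MDP and subtract confidence bonuses. This costs order $1/\sqrt m$ per episode. However, exponential weights averages out noise over episodes, so only the bias of the estimates needs to be small. A single observed transition per edge is already unbiased, and bias then comes only from edges that nobody took.

**Algorithm 1 (`coop-STITCH`).** In episode $k$:

1. Each agent independently draws a policy from $P^k$ and plays it.
2. For each visited edge, keep the cost and next state of its lowest-indexed visitor.
3. Trace each $\pi\in\Pi$ from $s_{\rm init}$ through the kept transitions, stopping at its first unvisited edge. Let $\hat V^k(\pi)$ be the cost collected.

**Theorem 3.1.** *Under fresh or non-fresh randomness, the silent algorithm `coop-STITCH` with $\eta=\sqrt{8\ln|\Pi|/(H^2K)}$ satisfies*
$$R_K\le H\sqrt{\frac{K\ln|\Pi|}{2}}+\frac{H^2SAK(1+\ln m)}{m}.$$

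*Proof sketch.* The traced path of a policy is a correctly distributed trajectory that may be cut short, so $\hat V^k$ is optimistic in expectation. An edge used with probability $q$ under $P^k$ causes a cut with probability at most $\min\{q,(1-q)^m\}$. Summing over edges bounds the bias. Appendix B gives the proof and a high-probability version for adaptive adversaries. ∎

With $m\ge A\sqrt{HSK}$ agents, the bound is the full-information rate $\widetilde O(\sqrt{H^3SK})$.

The theorem also applies to MDPs drawn independently from a fixed distribution, that is, to latent MDPs with any number of contexts. With one trajectory per task, learning these is exponentially hard (Kwon et al., 2021). With $\widetilde O(H^2SA/\epsilon)$ trajectories in each of $\widetilde O(H^3S/\epsilon^2)$ tasks, the policy of agent 1 in a random episode is $\epsilon$-optimal in $\Pi$ in expectation.

Both terms of the bound are necessary.

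**Theorem 3.2.** *Let $S\ge5$ and $\min\{H,SA\}\ge100\ln(SK)$. Under fresh randomness, for every $m$ and every silent or talking team, some sequence of MDPs forces*
$$R_K=\Omega\Big(\min\Big\{HK,\ \sqrt{H^3SK}+\frac{H^2SAK}{m\ln(SK)}\Big\}\Big).$$

An upper limit on $K$ is unavoidable, since even one agent has sublinear regret as $K\to\infty$.

*Proof sketch.* We hide a good action sequence in a random maze of logarithmic length that is redrawn in every episode. The team learns nothing about the sequence unless it observes the sequence's entire path within one episode. This is very unlikely when the number of agents in the maze is a small fraction of $SA$. We place about $H/\ln(SK)$ mazes one after another, and let each agent enter each maze with probability of order $SA/m$. See Appendix A.2. ∎

## 4 The Challenges of Non-fresh Randomness

Theorem 3.2 relies on the environment splitting the team: few agents arrive at a rare state. Under non-fresh randomness, agents that act alike stay together. A whole group can reach a rare state and explore from there, which suggests that the $K/m$ term can be removed.

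There are two difficulties. Rare observations require importance weights, and these depend on transitions that the team has not seen. In addition, the right way to spread out from a rare state depends on the current episode. For silent teams the second difficulty cannot be overcome.

**Theorem 4.1.** *For every $\alpha\in(0,1)$ there are constants $S_\alpha,c_\alpha,K_\alpha$ such that the following holds. Let $K\ge K_\alpha$, $m\le K$, $S\ge S_\alpha$, $A=2$ and $H\ge c_\alpha\ln^3K$. For every silent team, some sequence of deterministic MDPs forces $R_K\ge K^{1-\alpha}/m$.*

*Proof sketch.* Each stage of the episode has several tracks, guarded by the same random linear tests. The hidden policy passes the tests in all stages or in none, and uses a random track in each stage. Agents on linearly independent tracks must pass with linearly independent inputs, so their successes are independent. The team therefore rarely covers more than half of the tracks of a stage. See Appendix A.3. ∎

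## 5 Non-fresh Randomness – Talking Teams

Our second algorithm keeps a reserve of agents that travels with a leader. Whenever the leader leaves the explored region, part of the reserve is released to explore further. The released agents sample from the policies that would have left the region in the same way as the leader. This rule partitions $\Pi$ into cells whose probabilities the team can compute.

**Algorithm 2 (`coop-SCOUT`).** Fix an integer $1\le r<m$. Choose a leader and $r$ squads of $n=\lfloor(m-1)/r\rfloor$ agents each. In episode $k$:

1. Draw $\pi^0\sim P^k$. Every agent follows $\pi^0$ until it is released. Set $B=\Pi$, $t=1$ and $g=1$.
2. At step $t$, release squad $g$. Each member independently draws a policy from $P^k(\cdot\mid B)$ and follows it to the end. Call an edge at a step $h\ge t$ *uncovered* if no member of squad $g$ takes it.
3. As soon as the leader takes an uncovered edge $e$, say at step $h$, keep in $B$ only the policies whose first uncovered edge is $e$. If $g=r$, declare the episode *lost*. Otherwise set $t=h+1$, increase $g$, and return to item 2.
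4. If the episode is lost, set $\hat V^k=0$. Otherwise let $\Gamma$ be the set of policies in $B$ that use no uncovered edge, and set
$$\hat V^k(\pi)=\frac{W^k(\pi)\,\mathbb I\{\pi\in\Gamma\}}{P^k(\Gamma)}.$$

Here $W^k(\pi)$ is the cost of the path of $\pi$ in the episode's realization. Lemma C.1 shows that the team can compute every quantity used.

**Theorem 5.1.** *Under non-fresh randomness, `coop-SCOUT` with $\eta=\sqrt{\ln|\Pi|/(H^2D^{r-1}K)}$ satisfies*
$$R_K\le2H\sqrt{D^{r-1}K\ln|\Pi|}+HK\Big(\frac{2D}{m}\Big)^r.$$
*If $C\ge1$ and $m\ge2D^C$, then for every $K$ a suitable $r$ gives*
$$R_K\le H\big(1+2\sqrt{\ln|\Pi|}\big)K^{C/(2C-1)}.$$

*Proof sketch.* Each additional squad multiplies the bound on the number of cells, and hence on the variance, by $D$. It multiplies the bound on the probability of a lost episode by $2D/m$. A released agent's policy has the same conditional law as the leader's, so exploring adds no expected cost. See Appendix C. ∎

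No algorithm achieves a better trade-off.

**Theorem 5.2.** *Let $C\ge1$ and $\beta<C/(2C-1)$. There is a sequence of parameters $(H,S,A,K)$ with $K\to\infty$ and $D=K^{o(1)}$ along which every talking team of $m\le3D^C$ agents suffers $R_K\ge K^\beta$ on some sequence of deterministic MDPs.*

*Proof sketch.* We use random mazes in which most actions are fatal. We choose the survival rate so that a group loses almost all its members before it can spread over a layer. A potential function then shows that the team reconstructs few complete paths. See Appendix A.4. ∎

**Corollary 5.3.** *Let $C\ge1$. For talking teams under non-fresh randomness, $\beta^\star(C)=C/(2C-1)$. For silent teams, and for all teams under fresh randomness, $\beta^\star(C)=1$.*

*Proof.* The first claim combines Theorems 5.1 and 5.2. For the second, $R_K\le HK$ gives $\beta^\star(C)\le1$. Take $A=2$ and $H=S=\lceil\ln^4K\rceil$, so that $D$ and $m$ are polylogarithmic in $K$. Theorems 3.2 and 4.1 then give $R_K\ge K^{1-o(1)}$. ∎

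## 6 Conclusions and Future Work

Cooperation makes MDPs with arbitrary adversarial transitions learnable with polynomially many agents and episodes. We found the minimax regret under fresh randomness up to logarithms, and the optimal exponent of polynomial teams in each of the models.

These results are statistical. Both algorithms take time polynomial in $|\Pi|$, which is exponential for the full Markov class. For silent teams, the computational hardness of the full-information problem carries over, because a full-information learner can simulate the team. Finding structured classes with efficient algorithms is a natural next step. The optimal polynomial factors in $H,S,A$ under non-fresh randomness also remain open.

## A Lower bounds

In each construction the adversary draws the whole sequence of MDPs in advance. We bound the regret of one agent on average over this draw, which gives the same bound for some fixed sequence.

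### A.1 Keyed mazes

A *maze* has layers $0,\dots,\ell$ of at most $N$ vertices each, with a root in layer $0$. Every vertex outside the last layer has one outgoing *arc* per action. An arc is either *open*, in which case it leads to the next layer, or *closed*. Each arc carries an independent fair bit, called its *pad*.

An agent in the maze has state $(i,b)$, where $i$ is its vertex and $b$ is the sum modulo 2 of the pads it has traversed. A closed arc sends it to an absorbing dead state. An agent that reaches layer $\ell$ *survives*. It then *wins* if $b$ equals the episode's *target* bit, and *loses* otherwise. The target has no effect before that point.

The adversary draws a *key* $z\in\mathcal A^\ell$ once. In each episode it draws a new maze and new pads, independently of the key and of the other episodes. We compare two laws for the targets.

- Under $\Pr_1$, the actual construction, the target is the sum of the pads on the key's path if the key survives, and a fair coin otherwise. Playing the key is a Markov policy that never loses.
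- Under $\Pr_0$, all targets are independent fair coins. The key is then independent of everything else.

The key is *exposed* in an episode if it survives and each arc of its path is traversed by at least one agent.

**Lemma A.1.** *For every team and every nonnegative function $F$ of the history through episode $k$,*
$$\mathbb E_1[F]\ge\mathbb E_0\big[F\cdot\mathbb I\{\text{no exposure in episodes }1,\dots,k\}\big].$$

*Proof.* Condition on everything except the pads and targets, including the key, the mazes and the team's random bits. Call the list of pads of traversed arcs, together with the $k$ targets, the *record*. By induction over time, the record determines the history. It therefore determines which arcs are traversed and whether an exposure occurs.

A feasible record with $u$ pads occurs exactly when $u$ specific pads and the $k$ targets take the listed values. Under $\Pr_0$ this has probability $2^{-u-k}$. Suppose the record has no exposure. Under $\Pr_1$, each target is then either a fair coin or a sum containing a pad of its own episode that is not among these $u$. So the probability is again $2^{-u-k}$. Sum over the records without exposure. ∎

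In a *$\lambda$-random maze*, each arc is independently open with probability $\lambda$ and has an independent uniform head among the $N$ vertices of the next layer. The key is uniform in $\mathcal A^\ell$.

Fix an episode. Let $x_t(i)$ count the action sequences of length $t$ that lead from the root to $i$ along open, traversed arcs. For a traversed arc $e$ leaving vertex $i$ of layer $t$, put $x(e)=x_t(i)$. Let $\xi_e$ indicate that $e$ is open, and let $d_e$ be its head. Sums over $e$ range over the traversed arcs of layer $t$. Then
$$x_{t+1}(j)=\sum_ex(e)\,\xi_e\,\mathbb I\{d_e=j\},\qquad \Pr\nolimits_0[\text{exposure}\mid\text{mazes, history}]=A^{-\ell}\sum_ix_\ell(i).\tag{2}$$
Write $\mathbb E^t$ for expectation under $\Pr_0$ given the history up to and including the choice of actions in layer $t$. The variables $\xi_e,d_e$ of that layer are independent of this history, even for a talking team.

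### A.2 Fresh randomness

**Lemma A.2.** *If at most $NA/4$ agents enter a $1$-random maze, the key is exposed with $\Pr_0$-probability at most $\sqrt N(3/4)^{\ell/2}$.*

*Proof.* Let $Q_t=\sum_ix_t(i)^2$, so $Q_0=1$. At most $NA/4$ arcs are traversed in each layer, and $\sum_ex(e)^2\le AQ_t$. By (2) and Cauchy–Schwarz,
$$\mathbb E^tQ_{t+1}=\sum_ex(e)^2+\frac1N\sum_{e\ne e'}x(e)x(e')\le\Big(1+\frac A4\Big)AQ_t\le\frac34A^2Q_t.$$
Hence $\mathbb E_0\sum_ix_\ell(i)\le\sqrt{N\,\mathbb E_0Q_\ell}\le\sqrt N(3/4)^{\ell/2}A^\ell$. ∎

*Proof of Theorem 3.2.* We prove the two terms separately. Both constructions use a waiting state $s_{\rm init}$, a good sink and a bad sink. The cost is $1$ in the bad sink at steps $h>H/2$, and $0$ otherwise.

**The $K/m$ term.** Let $\tau=\ln(SK)$ and
$$N=\Big\lfloor\frac{S-3}2\Big\rfloor,\qquad \ell=\lceil16\tau\rceil,\qquad J=\Big\lfloor\frac H{2\ell+4}\Big\rfloor,\qquad \rho=\min\Big\{\frac1J,\frac{NA}{16m}\Big\}.$$
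The assumptions give $N\ge S/6$ and $J\ge H/(72\tau)\ge1$.

The episode begins with $J$ blocks of $\ell+2$ steps. Each block contains a $1$-random maze with its own independent key. At the first step of block $j$, a waiting agent moves to the root with probability $\rho/(1-(j-1)\rho)$, whatever its action. At the last step, winners move to the good sink and losers to the bad sink. Thus each agent enters at most one maze, and it enters maze $j$ with probability $\rho$, independently of the other agents. The policy that plays all the keys has cost $0$.

Fix an agent $v$, an episode $k$ and a block $j$. Define $\Pr_0$ by changing only the targets of block $j$. Condition on $v$ entering maze $j$ in episode $k$. In every episode, the number of agents in that maze is stochastically at most $1+\mathrm{Bin}(m,\rho)$. By the exponential Markov inequality, it exceeds $NA/4$ with probability at most
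$$\exp(1+2m\rho-NA/4)\le\exp(1-NA/8)\le\exp(1-2\tau)\le\frac1{8K}.$$
The entry decisions are independent of the mazes. Given decisions with at most $NA/4$ entrants, Lemma A.2 bounds the probability of exposure by $\sqrt S(SK)^{-2}\le1/(8K)$. The conditional probability of any exposure in block $j$ is therefore at most $1/4$.

Under $\Pr_0$, an agent that enters loses with probability $1/2$. By Lemma A.1, under $\Pr_1$ agent $v$ enters and loses maze $j$ in episode $k$ with probability at least $\rho/4$. A loss costs at least $H/2$. Summing over $j$ and $k$,
$$R_K\ge\frac{HKJ\rho}{8}=\Omega\Big(\min\Big\{HK,\frac{H^2SAK}{m\tau}\Big\}\Big).$$

**The $\sqrt K$ term.** This is the full-information rate (see Schlisselberg et al., 2026). We include the argument for teams.

A *site* is a pair $(h,s)$ with $2\le h\le H/2$ and $s$ one of the $S-3$ remaining states. Select $U=\min\{K,(\lfloor H/2\rfloor-1)(S-3)\}$ sites and assign $T=\lfloor K/U\rfloor$ episodes to each. Any leftover episodes have zero cost.

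In an episode assigned to $(h,s)$, all agents wait and then arrive at $s$ at step $h$. A fair coin decides whether action 1 leads to the good sink and all other actions to the bad sink, or the reverse. Every agent fails with probability $1/2$. By Khintchine's inequality, the best action of a site fails at most $T/2-\sqrt{T/8}$ times in expectation. Hence
$$R_K\ge\frac H2\,U\sqrt{T/8}=\Omega\big(\min\{HK,\sqrt{H^3SK}\}\big).\qquad∎$$

### A.3 Non-fresh randomness and silent teams

*Proof of Theorem 4.1.* A stochastic Markov policy is a mixture of deterministic ones, so we may assume that the assigned policies are deterministic. Identify the actions with $\mathbb F_2$ and set
$$d=\lceil8/\alpha\rceil,\qquad r=\lceil\log_2(mK^{\alpha/2})\rceil,\qquad L=rd,\qquad w=(d+1)L.$$

**The maze.** In each episode, draw independent uniform matrices $G_1,\dots,G_L\in\mathbb F_2^{d\times w}$ and linear forms $\phi_1,\dots,\phi_r$ on $\mathbb F_2^w$. The maze has $L$ stages. In stage $l$, the agent's actions spell $r+1$ words $y_0,\dots,y_r\in\mathbb F_2^w$. The first word selects a *track* $i=G_ly_0$. For $j\ge1$, the arc that completes $y_j$ is open exactly when
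$$G_ly_j=i\quad\text{and}\quad\phi_j(y_j)=0.\tag{3}$$

While $y_0$ is read, the vertex stores the partial sum of $G_ly_0$. While $y_j$ is read for $j\ge1$, the vertex stores the track and a *register*. The register is the partial sum of $(G_ly_j,\phi_j(y_j))$ plus a mask in $\mathbb F_2^{d+1}$. There is an independent uniform mask for each layer and track. The maze thus has $N=2^{2d+1}$ and $\ell=L(r+1)w=O_\alpha(\ln^3K)$.

The key repeats one uniform word $\zeta\in\mathbb F_2^w$. At step $\ell+1$, winners pay $0$, losers pay $1$ and dead agents pay $1/2$. There are no other costs. The key survives whenever all $\phi_j(\zeta)=0$, so its expected cost is at most $1/2-2^{-r-1}$.

**The probability of exposure.** Work under $\Pr_0$, and condition on the past episodes and the current policies. Fix a stage $l$. A *probe* $(v,i,b)$ is the run of agent $v$'s policy through the words $y_1,\dots,y_r$, started on track $i$ with bit $b$ and continued even if a test fails. There are $2^{d+1}m$ probes.

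Given all matrices and forms, a probe sees independent uniform registers because of the masks. After its initial bit, it sees independent uniform bits because of the pads. Probes on distinct tracks use disjoint masks and pads. Hence the words produced by any fixed probes on distinct tracks are jointly independent of the matrices and forms.

Fix $d$ probes whose tracks are linearly independent, and condition on their words and on $G_l$. If they pass all the first tests in (3), then for each $j$ their $j$-th words are linearly independent. The form $\phi_j$ vanishes on all of these with probability $2^{-d}$. So all $d$ probes pass with probability at most $2^{-rd}$.

Let $U_l$ be the span of the tracks on which some agent completes stage $l$. A union bound over $d$-tuples of probes gives
$$\Pr\nolimits_0[U_l=\mathbb F_2^d]\le(2^{d+1-r}m)^d.$$

Exposure requires $G_l\zeta\in U_l$ for every $l$, because some agent must traverse the key's last arc in each stage. The $dL\times w$ matrix obtained by stacking the $G_l$ has full row rank except with probability $2^{dL-w}=2^{-L}$. The word $\zeta$ is independent of the maze and history. Given these and full rank, the vectors $G_l\zeta$ are independent and uniform. If all $U_l$ are proper subspaces, exposure then has probability at most $2^{-L}$.

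The probability of exposure in an episode is therefore at most
$$\bar p=(L+2)(2^{d+1-r}m)^d=O_\alpha(K^{-4}\ln K).$$

**The regret.** Under $\Pr_0$, every agent has expected cost $1/2$ per episode. By Lemma A.1, its expected cost under $\Pr_1$ is at least $1/2-K\bar p$. Since $2^{-r}\ge1/(2mK^{\alpha/2})\ge K^{-3/2}/2$, we have $K\bar p\le2^{-r-2}$ for large $K$. Thus, for large $K$,
$$R_K\ge K2^{-r-2}\ge\frac{K^{1-\alpha/2}}{8m}\ge\frac{K^{1-\alpha}}m.\qquad∎$$

### A.4 Non-fresh randomness and talking teams

**Lemma A.3.** *Let $\gamma\in(0,1)$ and $\lambda=A^{\gamma-1}/2$. For any team of $m$ agents in a $\lambda$-random maze, the $\Pr_0$-probability of exposure in an episode is at most*
$$m^2(3\lambda/A)^\ell+\exp(1-N/m^\gamma).$$

*Proof.* Let $n_t(i)$ be the number of agents at vertex $i$ of layer $t$, and let $n(e)$ be the number that take arc $e$. By concavity,
$$\lambda\sum_{e\text{ leaving }i}n(e)^\gamma\le\lambda A^{1-\gamma}n_t(i)^\gamma=\tfrac12n_t(i)^\gamma.\tag{4}$$

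**The team cannot spread.** Put $Z_0=m^\gamma$ and $Z_{t+1}=\sum_e\xi_en(e)^\gamma$. Subadditivity of $u\mapsto u^\gamma$ gives $\sum_in_t(i)^\gamma\le Z_t$. Using $\exp(u)-1\le2u$ on $[0,1]$ and then (4),
$$\mathbb E^t\exp(Z_{t+1}/m^\gamma)\le\exp\Big(2\lambda\sum_en(e)^\gamma/m^\gamma\Big)\le\exp(Z_t/m^\gamma).$$
The maximal inequality for nonnegative supermartingales yields
$$\Pr\nolimits_0\big[\max_tZ_t>N\big]\le\exp(1-N/m^\gamma).\tag{5}$$

**The team reconstructs few paths.** Define
$$X_t=\sum_ix_t(i)\,n_t(i)^\gamma,\qquad M_t=\sum_in_t(i).$$
By (2) and subadditivity,
$$X_{t+1}\le\sum_{e,e'}\xi_e\xi_{e'}\,x(e)\,n(e')^\gamma\,\mathbb I\{d_e=d_{e'}\}.$$
Both $Z_{t+1}$ and $M_{t+1}=\sum_e\xi_en(e)$ are determined by the history and $\xi=(\xi_e)_e$. Average over the heads. On the event $Z_{t+1}\le N$, since $n(e)\ge1$,
$$\mathbb E^t[X_{t+1}\mid\xi]\le\sum_e\xi_ex(e)\Big(n(e)^\gamma+\frac{Z_{t+1}}N\Big)\le2\sum_e\xi_ex(e)n(e)^\gamma.$$
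Also $\mathbb E^t[\xi_eM_{t+1}]\le\lambda n(e)+\lambda^2M_t$. Consequently,
$$\begin{aligned}\mathbb E^t\big[X_{t+1}M_{t+1}\mathbb I\{Z_{t+1}\le N\}\big]&\le2\lambda\sum_ex(e)n(e)^{1+\gamma}+2\lambda^2M_t\sum_ex(e)n(e)^\gamma\\&\le2\lambda X_tM_t+\lambda X_tM_t.\end{aligned}$$
The first term uses $\sum_{e\text{ leaving }i}n(e)^{1+\gamma}\le n_t(i)^\gamma M_t$, and the second uses (4).

Now $X_0M_0\le m^2$. Moreover $\sum_ix_\ell(i)\le X_\ell M_\ell$, because $x_\ell(i)>0$ implies $n_\ell(i)\ge1$. Iterating over the layers gives
$$\mathbb E_0\Big[\sum_ix_\ell(i)\,\mathbb I\{\max_tZ_t\le N\}\Big]\le m^2(3\lambda)^\ell.$$
Combine this with (2) and (5). ∎

*Proof of Theorem 5.2.* Choose $\gamma\in(0,1/C)$ with $\beta<1/(2-\gamma)$, and let $\lambda=A^{\gamma-1}/2$. As $A\to\infty$,
$$\beta':=\frac{\ln(A/3)}{\ln(A/(3\lambda))}\longrightarrow\frac1{2-\gamma}.$$
Fix a constant $A>3$ with $\beta'>\beta$.

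Let $N\to\infty$, and use $\lambda$-random mazes with $\ell=\lceil\ln^2N\rceil$, $H=\ell+1$ and $S=2N+1$. Losers pay $1$ at the last step, and all other costs are $0$. The key therefore has cost $0$.

Put $\bar m=3D^C$. Then $\bar m=\exp(o(\ell))$, and $N/\bar m^\gamma=N^{\Omega(1)}$ because $\gamma C<1$. For large $N$ and all $m\le\bar m$, Lemma A.3 bounds the probability of exposure in an episode by $\bar p=2\bar m^2(3\lambda/A)^\ell$. Set
$$K=\lfloor1/(8\bar p)\rfloor=\big(A/(3\lambda)\big)^{(1-o(1))\ell}.$$
Then $D=K^{o(1)}$. Since $A>3$, we also have $\bar p\le\lambda^\ell/8$ for large $N$.

Under $\Pr_0$, given the key and all earlier episodes, each arc that a fixed agent takes is open with probability $\lambda$. So the agent loses episode $k$ with conditional probability exactly $\lambda^\ell/2$. By Lemma A.1, under $\Pr_1$ it loses with probability at least
$$\Pr\nolimits_0[\text{no exposure before }k]\cdot\frac{\lambda^\ell}2-\Pr\nolimits_0[\text{exposure in }k]\ \ge\ \frac78\cdot\frac{\lambda^\ell}2-\frac{\lambda^\ell}8\ \ge\ \frac{\lambda^\ell}4.$$
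Therefore $R_K\ge K\lambda^\ell/4=(A/3)^{(1-o(1))\ell}=K^{\beta'-o(1)}$, which exceeds $K^\beta$ for large $N$. ∎

## B The `coop-STITCH` algorithm

Let $\mathbb E_k$ denote expectation given the episodes before $k$ and the MDP $(p^k,c^k)$.

**Lemma B.1.** *For every $\pi\in\Pi$ we have $\mathbb E_k\hat V^k(\pi)\le V^k(\pi)$. Moreover,*
$$\mathbb E_k\langle P^k,V^k-\hat V^k\rangle\le\frac{HD(1+\ln m)}m.$$

*Proof.* It suffices to treat fresh randomness. In the non-fresh case, condition on the realization, apply the result to the resulting deterministic MDP, and average.

For a visited edge $e$, let $f(e)$ be the kept next state. For an unvisited edge, draw $f(e)\sim p^k(\cdot\mid e)$ independently. These extra draws are used only in the analysis.

Condition on the agents' policies, their states up to step $h$, and the values of $f$ at earlier steps. This fixes the lowest-indexed visitor of each edge at step $h$. The values of $f$ at step $h$ are then transitions of distinct agents or extra draws, so they are independent with laws $p^k(\cdot\mid e)$.

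Hence the full path of any fixed $\pi$ under $f$ has the law of a true trajectory of $\pi$. Its cost $W(\pi)$ has mean $V^k(\pi)$, and
$$0\le W(\pi)-\hat V^k(\pi)\le H\,\mathbb I\{\text{the path of }\pi\text{ contains an unvisited edge}\}.$$
This proves the first claim.

Now draw $\pi\sim P^k$ independently. Let $q(e)$ be the probability that a given agent takes $e$. The path of $\pi$ contains $e$ with probability $q(e)$. The agents' trajectories are independent, so $e$ is unvisited with probability $(1-q(e))^m$. Both events occur with probability at most
$$\min\{q(e),(1-q(e))^m\}\le\frac{1+\ln m}m,$$
since the second quantity is at most $1/m$ when $q(e)\ge(\ln m)/m$. Sum over the $D$ edges. ∎

*Proof of Theorem 3.1.* Fix an agent $v$ with policies $\pi^{k,v}$, and a comparator $\pi$. Define
$$Y_k=V^k(\pi^{k,v})-\langle P^k,\hat V^k\rangle+\hat V^k(\pi)-V^k(\pi).$$
The bounded form of (1) gives
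$$\sum_k\big(V^k(\pi^{k,v})-V^k(\pi)\big)\le H\sqrt{K\ln|\Pi|/2}+\sum_kY_k.$$
Since $\pi^{k,v}\sim P^k$, Lemma B.1 gives $\mathbb E_kY_k\le HD(1+\ln m)/m$. Take expectations. ∎

Since $|Y_k|\le2H$, Azuma's inequality also gives a high-probability bound. With probability $1-\delta$, the left side of the last display exceeds the bound of Theorem 3.1 by at most $H\sqrt{8K\ln(m|\Pi|/\delta)}$, simultaneously for all $v$ and $\pi$. This argument allows $(p^k,c^k)$ to depend on earlier episodes.

## C The `coop-SCOUT` algorithm

Fix an episode, condition on the past and on the episode's realization, and drop the index $k$. Every policy now has a fixed path, with cost $W(\pi)\in[0,H]$.

### C.1 The partition

We define a random tree independently of the leader's policy. A node is a pair $(B,t)$, where $B\subseteq\Pi$ is nonempty, $t\le H+1$, and all policies in $B$ occupy the same state at step $t$. The root is $(\Pi,1)$ and has depth $0$.

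At each node $(B,t)$ of depth less than $r$, draw $n$ independent *scouts* from $P(\cdot\mid B)$. An edge at a step $h\ge t$ is uncovered at this node if it lies on no scout's path. For each such edge $e$, let $B_e$ be the set of policies in $B$ whose first uncovered edge is $e$. If $B_e$ is nonempty, then $(B_e,h+1)$ is a child. The remaining policies of $B$, if any, form the node's *cell*.

Let $\Lambda$ be the union of the sets at depth $r$. The cells and $\Lambda$ partition $\Pi$.

The algorithm follows the branch that contains $\pi^0$, and squad $g+1$ plays the scouts of the node at depth $g$. Drawing scouts only along this branch gives the same law as drawing the whole tree first. The episode is lost exactly when $\pi^0\in\Lambda$. Otherwise $\Gamma$ is the cell that contains $\pi^0$.

**Lemma C.1.** *A talking team can carry out `coop-SCOUT`, and each agent has expected cost $\langle P,W\rangle$.*

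*Proof.* We maintain an invariant on entering a node $(B,t)$. The team knows $B$, and it knows the path and costs of every policy in $B$ until that policy's arrival at step $t$. All unreleased agents are in the common state of $B$ at step $t$. The invariant holds at the root.

The released squad starts in that common state, so it traverses exactly the scouts' paths from step $t$ on. After each step, the team knows the cost and next state of every edge the squad has taken. It can therefore trace each policy in $B$ up to the current step or its first uncovered edge.

If the leader takes an uncovered edge $e$, the team can identify $B_e$. The leader observes the cost and next state of $e$. The unreleased agents also take $e$, and by non-fresh randomness they reach the same state. This restores the invariant. If the leader takes no uncovered edge, the team ends the episode knowing the cell and the costs of all its policies.

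For the second claim, agents outside the squads play $\pi^0\sim P$ throughout. Consider a member of squad $g+1$, and condition on the nodes of depth $g$. If $\pi^0$ lies in none of them, the agent is never released and pays the same as the leader. Given that $\pi^0$ lies in the node $(B,t)$, the agent and the leader pay the same before step $t$. From step $t$ on, both follow a policy with law $P(\cdot\mid B)$ from the same state. Their expected costs are therefore equal. ∎

**Lemma C.2.** *There are at most $2D^{r-1}$ cells, and $\mathbb E[P(\Lambda)]\le(2D/m)^r$. If $r>H$, then $\Lambda$ is empty.*

*Proof.* A node of depth $g$ is determined by a sequence of $g$ edges at strictly increasing steps. There are $\binom Hg(SA)^g\le D^g/g!$ such sequences, and none if $g>H$. So the number of cells is at most $\sum_{g<r}D^g\le2D^{r-1}$.

Condition on a node $(B,t)$, and fix an edge $e$ at a step $h\ge t$. Let $q$ be the probability under $P(\cdot\mid B)$ that a policy uses $e$. Set $B_e=\emptyset$ when $e$ is covered. The edge is uncovered with probability $(1-q)^n$, so
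$$\mathbb E[P(B_e)]\le P(B)\,q(1-q)^n\le P(B)\,\frac{\exp(-1)}n.$$
Iterate this along each sequence of $r$ edges and sum over the sequences. Using $r!\ge r^r\exp(-r)$,
$$\mathbb E[P(\Lambda)]\le\frac{D^r}{r!}\cdot\frac{\exp(-r)}{n^r}\le\Big(\frac D{rn}\Big)^r.$$
Finally, $m\le r(n+1)\le2rn$. ∎

### C.2 Proof of Theorem 5.1

Given the tree, the leader's policy falls in a cell $\Gamma$ with probability $P(\Gamma)$. Hence
$$\mathbb E[\hat V(\pi)\mid\text{tree}]=W(\pi)\,\mathbb I\{\pi\notin\Lambda\},$$
and by Lemma C.2,
$$\mathbb E\big[\langle P,\hat V^2\rangle\mid\text{tree}\big]=\sum_{\text{cells }\Gamma}\ \sum_{\pi\in\Gamma}\frac{P(\pi)W(\pi)^2}{P(\Gamma)}\le2H^2D^{r-1}.$$

Now average over the tree, the realization and the past. The first identity and Lemma C.2 give
$$\mathbb E\hat V^k(\pi)\le V^k(\pi),\qquad \mathbb E\langle P^k,W^k-\hat V^k\rangle\le H(2D/m)^r.$$
By Lemma C.1, each agent's expected cost in episode $k$ is $\mathbb E\langle P^k,W^k\rangle$. Taking expectations in (1) yields
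$$R_K\le\frac{\ln|\Pi|}\eta+\eta KH^2D^{r-1}+HK\Big(\frac{2D}m\Big)^r.$$
The stated value of $\eta$ gives the first claim. The last term is absent when $r>H$.

For the second claim, take
$$r=\min\Big\{H+1,\ \Big\lfloor\frac{\log_DK}{2C-1}\Big\rfloor+1\Big\}.$$
Then $r<2D\le m$ and $D^{r-1}\le K^{1/(2C-1)}$, so $\sqrt{D^{r-1}K}\le K^{C/(2C-1)}$. If $r=H+1$, no episode is lost. Otherwise $D^r\ge K^{1/(2C-1)}$, and
$$K(2D/m)^r\le KD^{-(C-1)r}\le K^{C/(2C-1)}.\qquad∎$$
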